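# A Short Proof of Almost Optimal Massively Parallel k-Center Clustering and Diversity Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Haqi and Zarrabi-Zadeh (SPAA 2023) proved that k-center clustering and k-diversity maximization have $(2+\varepsilon)$-approximations in every metric space in a constant number of massively parallel rounds, with $\tilde O(mk)$ communication on each of $m$ machines. We give a short, self-contained proof. The algorithm is a single loop in which a coordinator collects, from larger and larger random samples, the points that it does not yet serve. It needs no preliminary estimate of the optimum, no search over runs of a subroutine, and no vertex degrees. The analysis uses the triangle inequality, the pigeonhole principle and one union bound. The number of rounds is independent of $\varepsilon$. Their results on k-supplier and on k-bounded maximal independent sets follow in a few lines each.

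**Keywords:** k-center, diversity maximization, massively parallel computation, random sampling.

## 1 INTRODUCTION

Let $V$ be a set of $n$ points in a metric space. The *k-center* problem asks for $k$ points of $V$ whose balls of a common radius cover $V$, with the radius as small as possible. The *k-diversity* problem asks for $k$ points of $V$ whose closest pair is as far apart as possible.

Sequentially, farthest-first traversal (GMM) approximates both problems within a factor of 2, and no smaller factor is achievable unless P = NP [4, 8, 16].

In the massively parallel computation (MPC) model [11], the points are spread over $m$ machines. A round consists of polynomial-time local computation followed by an exchange of messages. The main theorem of Haqi and Zarrabi-Zadeh [6, Theorems 3, 15 and 17] concerns $m=n^\gamma$ machines and constants $\gamma,\varepsilon>0$. It gives $(2+\varepsilon)$-approximations for both problems, with high probability (w.h.p.), in $O(\frac1\gamma\log\frac1\varepsilon)$ rounds. Each machine uses $\tilde O(mk)$ communication and $\tilde O(n/m+mk)$ memory.

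### 1.1 Our Contribution

We reprove this theorem from first principles, with no restriction on $k$, on the metric, or on the ratio between its distances.

- One algorithm gives the factor $2+\varepsilon$ for both problems, within the same communication and memory bounds, in $O(1/\gamma)$ rounds (Theorem 3). Randomness affects only the communication and memory used.
- The same tools give the $(3+\varepsilon)$-approximation for k-supplier and the algorithm for k-bounded maximal independent sets (MIS) of [6] (Theorems 9 and 10).

The proof rests on a definition of when a list of points *serves* another point (Definition 6). The definition refers to all distance scales at once, so the scale of the optimum never has to be located in advance. Nevertheless, it can be checked on a constant number of scales, and it remains true as the list grows.

### 1.2 Related Work

Ene et al. [2] gave a constant-round 10-approximation for k-center. Applying GMM twice, first locally and then to the union of the outputs, gives the factor 4 for k-center [13] and a constant factor for k-diversity [6, 10].

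Im and Moseley [9] used sampling to obtain a constant-round 2-approximation for k-center when the optimal radius is known. They also announced a version without this assumption, whose details, according to [14], were not given. Aghamolaei and Ghodsi [1] point out that combining [9] with [13] gives the factor $2+\varepsilon$ in constantly many rounds. They also state a 2-approximation for k-center with the larger communication bound $O(mk^2)$.

The proof in [6] has three layers: a constant-factor estimate from GMM, a search over thresholds, and an independent set algorithm for each threshold. The last layer involves degree approximation, a compressed version of Luby's algorithm, and a pruning step. The simplest earlier route that we know replaces this layer by sampling, as in [9] or the Sample-and-Prune method of Kumar et al. [12], and keeps the other two. Our proof removes those two layers as well. GMM, its analysis under composition, and the outer search are replaced by Lemma 7, which is one application of the triangle inequality.

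The ingredients have well-known sources.

- The threshold greedy algorithm and Lemma 1 are classical [4, 8].
- Lemma 5 is the ε-net argument [7] that underlies Sample-and-Prune [12]. Stating it for nested samples avoids counting survivors and applying Chernoff bounds. Growing samples are also used for greedy MIS, for example in [3].
- That $O(\varepsilon^{-1}\log\varepsilon^{-1})$ consecutive scales suffice is the idea behind the streaming k-center algorithms of McCutchen and Khuller [15] and Guha [5].

Our contribution is the formulation that merges these ideas into one loop with one invariant. No result from the literature is used in the proofs.

## 2 PRELIMINARIES

Let $d$ denote the metric. We use the model of [6]. There are $m=n^\gamma$ machines for a constant $\gamma>0$, and $V$ is partitioned arbitrarily among them, with $\tilde O(n/m)$ points on each. A point or a threshold occupies $O(1)$ words, and a machine can evaluate the distance between any two points it holds. One machine acts as the *coordinator*.

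We assume $0<\varepsilon\le1$ and set $q=1+\varepsilon/5$, so that $2q^2\le2+\varepsilon$.

### 2.1 Radius and Diversity

Write $d(v,X)=\min_{x\in X}d(v,x)$ and $r(V,X)=\max_{v\in V}d(v,X)$. Let $\mathrm{div}(P)$ be the smallest distance between two distinct points of $P$. Over the $k$-subsets of $V$, k-center minimizes $r(V,\cdot)$ and k-diversity maximizes $\mathrm{div}(\cdot)$.

**Lemma 1.** *If $P\subseteq V$ and $X$ is any set of points with $1\le|X|<|P|$, then $\mathrm{div}(P)\le2\,r(V,X)$.*

*Proof.* Assign each point of $P$ to a nearest point of $X$. Two of them are assigned to the same point, and both lie within $r(V,X)$ of it. □

**Definition 2.** *A* k-certificate *is a pair $(C,P)$ of subsets of $V$ with $1\le|C|\le k$, $|P|=k+1$, and $r(V,C)\le q^2\,\mathrm{div}(P)$.*

### 2.2 Threshold Greedy Algorithm

Let $S$ be a list of distinct points, and let $j$ be an integer, possibly negative. Scan $S$ in order, and keep a point if its distance to every previously kept point exceeds $q^j$. Denote the set of kept points by $I_j$. Three properties are immediate:

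- **(G1)** Distinct points of $I_j$ are more than $q^j$ apart.
- **(G2)** Every point of $S$ is within $q^j$ of $I_j$.
- **(G3)** Appending points to $S$ can only add points to $I_j$.

Suppose that $|S|>k\ge1$. We have $I_j=S$ for all sufficiently small $j$, and $|I_j|=1$ for all sufficiently large $j$. We can therefore define
$$a=\max\{j:|I_j|>k\}.$$
The symbols $a$ and $I_j$ always refer to the current list $S$.

The index $a$ is easy to compute locally. Since $I_a\ne I_{a+1}$, some distance between points of $S$ lies in $(q^a,q^{a+1}]$. This leaves at most $|S|^2$ candidates, which can be tested one at a time in $O(|S|)$ space.

## 3 (2+ε)-APPROXIMATION MPC ALGORITHMS FOR k-CENTER AND k-DIVERSITY

We first derive the main theorem from the fact, proved as Theorem 8, that a k-certificate can be found within the required bounds whenever $1\le k<n$.

**Theorem 3.** *For every constant $\varepsilon>0$, k-center and k-diversity can be approximated within a factor of $2+\varepsilon$ in any metric space in $O(1/\gamma)$ MPC rounds. W.h.p., each machine uses $\tilde O(mk)$ communication and $\tilde O(n/m+mk)$ memory.*

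*Proof.* For k-center, the case $k=n$ is trivial. Otherwise, compute a k-certificate $(C,P)$. An optimal solution $C^*$ has fewer points than $P$, so Lemma 1 gives
$$r(V,C)\le q^2\,\mathrm{div}(P)\le2q^2\,r(V,C^*).$$
Return $C$, padded to size $k$ with points of $P$.

For k-diversity, where $2\le k\le n$, compute a $(k-1)$-certificate $(C,P)$ and return the $k$ points of $P$. An optimal solution $P^*$ has more points than $C$, so Lemma 1 gives
$$\mathrm{div}(P^*)\le2\,r(V,C)\le2q^2\,\mathrm{div}(P).\qquad\square$$

## 4 SAMPLING THE POINTS

Set $t=\lceil3/\gamma\rceil$ and $M=m(k+3)\ln n$. Draw nested samples
$$V=A_0\supseteq A_1\supseteq\dots\supseteq A_t,$$
where $A_{i+1}$ retains each point of $A_i$ independently with probability $1/m$. Each machine does this for its own points, without communication.

**Definition 4.** *A* far set *is a set of the form $F(X,\rho)=\{v\in V:d(v,X)>\rho\}$, where $X\subseteq V$, $1\le|X|\le k$, and $\rho\ge0$.*

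**Lemma 5.** *With probability at least $1-(t+1)/n^2$, the set $A_t$ is empty and, for every far set $F$ and every $0\le i<t$,*
$$F\cap A_{i+1}=\varnothing\quad\Longrightarrow\quad|F\cap A_i|\le M.$$

*Proof.* There are at most $n^k$ choices of $X$. For each of them, the sets $F(X,\rho)$ are nested. Hence there are at most $n^{k+1}$ nonempty far sets.

Fix $F$ and $i$, and condition on $A_i$. If $|F\cap A_i|>M$, the probability that none of these points is retained is at most $(1-1/m)^M\le n^{-(k+3)}$. Also, $\Pr[A_t\neq\varnothing]\le nm^{-t}\le n^{-2}$. A union bound completes the proof. □

The lemma holds for all far sets simultaneously, so it applies to far sets that depend on the samples. Replacing 3 by a larger constant in $t$ and $M$ makes the failure probability smaller than any prescribed inverse polynomial.

## 5 FINDING A k-CERTIFICATE

The coordinator keeps a list $S$ of the points it has received, in order of arrival. Its aim is to serve all of $V$, in the following sense.

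**Definition 6.** *The list $S$* serves *a point $v$ if $d(v,I_j)\le q^{j+1}$ for every integer $j>a$.*

By (G2), $S$ serves its own points. Moreover, **a served point remains served when points are appended to $S$**. Indeed, by (G3) each $I_j$ can only grow, and hence $a$ cannot decrease.

Let $L$ be the least integer with $(q-1)q^{L-1}\ge1$. Thus $L=O(\frac1\varepsilon\log\frac2\varepsilon)$ is a constant. The whole procedure is given in Algorithm 1.

---

**Algorithm 1** MPC k-Certificate

1. Draw the samples $A_0,\dots,A_t$.
2. Each machine sends $k+1$ of its points (all of them, if it has fewer) to the coordinator, which lists them as $S$.
3. **for** $i=t-1,\dots,0$ **do**
4. &emsp;The coordinator sends $q^a$ and $I_{a+1},\dots,I_{a+L}$ to every machine.
5. &emsp;Each machine sends back its points of $A_i$ that $S$ does not serve.
6. &emsp;The coordinator appends these points to $S$, in any order.
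7. **end for**
8. Return $C=I_{a+1}$ and a set $P$ of $k+1$ points of $I_a$.

---

The next lemma shows that the message in line 4 suffices for carrying out line 5.

**Lemma 7.** *If $d(v,I_j)\le q^{j+1}$ for $j=a+1,\dots,a+L$, then $S$ serves $v$.*

*Proof.* By the case $j=a+1$, some point $s\in S$ has $d(v,s)\le q^{a+2}$. For $j>a+L$, the choice of $L$ gives $q^{a+2}\le(q-1)q^j$. Hence, by (G2),
$$d(v,I_j)\le d(v,s)+d(s,I_j)\le(q-1)q^j+q^j=q^{j+1}.\qquad\square$$

**Theorem 8.** *For $1\le k<n$ and constant $\varepsilon$, Algorithm 1 returns a k-certificate in $2t+1=O(1/\gamma)$ rounds. W.h.p., each machine uses $\tilde O(mk)$ communication and $\tilde O(n/m+mk)$ memory.*

*Proof.* Line 2 takes one round and ensures $|S|>k$. Each iteration takes two rounds. In iteration $i$, every point of $A_i$ either is already served or joins $S$. Therefore
$$\text{after iteration } i,\text{ the list } S \text{ serves every point of } A_i.\tag{1}$$

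*Output.* By the definition of $a$, we have $|C|\le k$, and the set $P$ exists. By (1), the final list serves all of $A_0=V$. Taking $j=a+1$ in Definition 6, and then applying (G1) to $I_a$, we get
$$r(V,C)\le q^{a+2}<q^2\,\mathrm{div}(P).$$

*Resources.* Assume the event of Lemma 5. When iteration $i$ begins, $S$ serves all of $A_{i+1}$. This follows from (1), or from $A_t=\varnothing$ when $i=t-1$. By Lemma 7, the set of unserved points is exactly the union of the $L$ sets
$$F(I_j,q^{j+1}),\qquad a<j\le a+L.$$
These are far sets, because $|I_j|\le k$ for $j>a$. Each is disjoint from $A_{i+1}$, so each contains at most $M$ points of $A_i$. Thus line 5 sends at most $LM=O(Lmk\log n)$ points in total.

Lines 2 and 4 send $O(Lmk)$ words in total. Beyond the space for its input, each machine needs space linear in what it receives. Since $t$ and $L$ are constants, the bounds follow. □

This completes the proof of Theorem 3.

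*Remark.* The factor $L\log n$ in the communication can be removed. Let $b=\lceil\sqrt m\rceil$, sample at rate $1/b$, and relay the message of line 4 through $b$ machines. Lemma 5 holds, with the same proof, for $t=\lceil6/\gamma\rceil$ and $M=b(k+3)\ln n$. The algorithm then takes $3t+1$ rounds, and each machine communicates $O(mk+Lbk\log n)$ words. For every $\varepsilon\ge m^{-1/3}$ this is $O(mk)$, with a constant depending only on $\gamma$.

## 6 OTHER APPLICATIONS

We now recover Theorems 18 and 15 of [6]. Neither is needed for Theorem 3.

### 6.1 A (3+ε)-Approximation for k-Supplier

Here the machines hold a set $V$ of customers and a set $W$ of suppliers, with $n$ points in total. The task is to choose a set $Q\subseteq W$ of at most $k$ suppliers minimizing $r(V,Q)$. Sections 4 and 5 apply unchanged whenever $k<|V|\le n$.

**Theorem 9.** *The k-supplier problem has a $(3+\varepsilon)$-approximation within the bounds of Theorem 3.*

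*Proof.* Let $Q^*$ be an optimal solution, with radius $r^*$. If $|V|\le k$, let $C=V$. Otherwise, compute a k-certificate $(C,P)$ for $V$ and apply Lemma 1 to $P$ and $Q^*$. In both cases $r(V,C)\le2q^2r^*$.

The coordinator sends $C$ to all machines, and each returns its nearest supplier for every point of $C$. This takes two rounds and $O(mk)$ words. The coordinator then replaces each point of $C$ by its nearest supplier overall, which lies within distance $r^*$. The resulting radius is at most $(2q^2+1)r^*\le(3+\varepsilon)r^*$. □

### 6.2 An MPC Algorithm for k-Bounded MIS

The threshold graph $G_\tau$ joins two points of $V$ when their distance is at most $\tau$. Following [6], a *k-bounded MIS* is an independent set that either has exactly $k$ vertices, or is maximal and has at most $k$.

**Theorem 10.** *A k-bounded MIS of $G_\tau$ can be computed within the bounds of Theorem 3.*

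*Proof.* Draw the samples, and let $I$ consist of one arbitrary point. For $i=t-1,\dots,0$, the coordinator sends $I$ to all machines and collects $F(I,\tau)\cap A_i$. It scans these points and adds each one that keeps $I$ independent. The algorithm stops as soon as $|I|=k$.

If iteration $i$ ends without stopping, then $F(I,\tau)\cap A_i=\varnothing$. For $i=0$, this says that $I$ is maximal. It also shows that, in the event of Lemma 5, each iteration $i$ begins with $F(I,\tau)\cap A_{i+1}=\varnothing$, and so collects at most $M$ points. □

## 7 CONCLUSION

One loop over nested random samples produces a cover and a packing whose values certify each other. This yields the almost optimal MPC approximations of [6] for k-center, k-diversity and k-supplier, in a number of rounds independent of $\varepsilon$. The invariant that the coordinator serves the latest sample gives both the approximation factor and the communication bound.
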